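# Optimal Information-Theoretic Generalization Bounds for Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how (conditional) mutual information controls the generalization error of the mean squared empirical Bellman error in batch reinforcement learning (batch RL). For data generated by a behavior policy, we prove a bound for every algorithm whose leading coefficient vanishes with the Bellman error of the output. When that error is at most one, the bound is optimal up to an absolute constant, jointly in all of its parameters. It needs no mixing, realizability, or completeness assumption. We also show that earlier bounds based on the information in a single step of the output are false as stated, and we give a replacement for arbitrary data distributions. Further consequences are a high-probability bound and a $1/n$ rate for Bellman error minimization with double sampling.

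**Keywords:** batch reinforcement learning; generalization; conditional mutual information; martingale inequalities

## 1. Introduction

A training loss is useful only if it predicts the loss on new data. In batch RL, a standard training loss is the mean squared empirical Bellman error (MSBE), averaged over the $H$ steps of an episode. It differs from a supervised loss in three ways. Each summand involves two consecutive value functions, summands from one trajectory are dependent, and the loss need not vanish at the optimal value function.

The information-theoretic approach [1–3] bounds the generalization error by the information that the output retains about the data. Liu [4] applied it to batch RL. For $n$ transitions $Z_h$ at each step and an output $f=(f_1,\dots,f_H)$, the main theorem there asserts the bound

$$\sqrt{\frac{2H^2\sum_{h} I(f_h;Z_h)}{n}}, \tag{1}$$

along with conditional and high-probability versions. We show that (1) fails in general: the information must concern two consecutive steps jointly, and the factor $H$ must then become $H^{3/2}$.

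Our main result is that a much smaller factor is valid for accurate outputs. Suppose that a behavior policy with concentrability coefficient $C$ generates the data, in segments of $k$ steps. Let $\mathcal I$ be the corrected information, and let $\varepsilon\le1$ be the expected Bellman error of the output. Then the generalization error is at most a constant times

$$H\sqrt{\min\{1,\sqrt{C\varepsilon},\,kC\varepsilon\}\,\frac{\mathcal I}{n}}+\frac{Hk\,\mathcal I}{n}, \tag{2}$$

and every regime of (2) is attained (Theorems 4 and 5). The table compares the coefficient of $\sqrt{\mathcal I/n}$ with those obtained from the best earlier tools known to us.

| Method | Single transitions ($k=1$) | Whole trajectories ($k=H$) |
|---|---|---|
| Bounds for bounded losses [2,3] | $H^{3/2}$ | $H^2$ |
| Fast-rate bounds [3,5] with the total variance inequality [6,7] | $H$ | $H^{3/2}$ |
| This paper (optimal) | $H\min\{1,\sqrt{C\varepsilon}\}$ | $H\min\{1,(C\varepsilon)^{1/4},\sqrt{HC\varepsilon}\}$ |

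## 2. Preliminaries

Throughout, $c$ denotes a positive absolute constant, and $\lesssim$ hides such a constant.

### 2.1. Batch Reinforcement Learning with Function Approximation

Consider an episodic Markov decision process (MDP) with finite state and action spaces, a given initial distribution, kernels $P_h$, and rewards $r_h(s,a)\in[0,1]$. Write $P_hu(s,a)$ for the mean of $u(s')$ under $P_h(\cdot\mid s,a)$. The optimal value functions are $Q^*$ and $V^*$.

A candidate $f$ has components $f_h(s,a)\in[-H,H]$, with $f_{H+1}=0$. Put $V_h(s)=\max_af_h(s,a)$, and define the residual and the transition noise by

$$e_h=f_h-r_h-P_hV_{h+1},\qquad \xi_h=V_{h+1}(s')-P_hV_{h+1}(s,a).$$

The temporal-difference error $f_h(s,a)-r_h(s,a)-V_{h+1}(s')$ equals $e_h-\xi_h$. Since $|\xi_h|\le2H$ and $|e_h-\xi_h|\le3H$,

$$(e_h-\xi_h)^2=\xi_h^2+\rho_h,\qquad \rho_h:=e_h^2-2e_h\xi_h,\qquad |\rho_h|\le\min\{9H^2,\,5H|e_h|\}. \tag{3}$$

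For each $h$, the dataset $Z$ contains a sample $Z_h$ of $n$ independent transitions with $(s,a)\sim\mu_h$ and $s'\sim P_h(\cdot\mid s,a)$. Samples at different steps may be dependent.

**Definition 1** (Bellman error and MSBE)**.** *Set*

$$\mathcal E(f)=\frac1H\sum_h\|e_h\|_{\mu_h}^2,\qquad \sigma^2(f)=\frac1H\sum_h\mathbb E_{\mu_h\otimes P_h}\,\xi_h^2,\qquad L(f,Z)=\frac1{nH}\sum_h\sum_{Z_h}(e_h-\xi_h)^2 .$$

*The population loss is $L(f,\mathcal D)=\mathcal E(f)+\sigma^2(f)$.*

**Definition 2** (Behavior data)**.** *Let $k$ divide $H$, and split $[H]$ into blocks $B$ of $k$ consecutive steps. We call $Z$ $k$-step behavior data if, for some policy $\pi^b$, each $Z_B$ consists of $n$ independent copies of the segment $(s_h,a_h,s_{h+1})_{h\in B}$ of a $\pi^b$-trajectory. Different blocks may be dependent.*

*The data have concentrability $C\geq 1$ if the law of $(s_h,a_h)$ under every policy is at most $C\mu_h$, for all $h$. We write $C=\infty$ when no such assumption is made.*

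For a fixed initial state, the greedy policy of $f$ is $2H\sqrt{C\mathcal E(f)}$-optimal [8]. The range $\mathcal E(f)\le1$ therefore contains every case in which this guarantee is informative.

### 2.2. Generalization Bounds

For the output $f$ of a possibly randomized algorithm, write

$$\mathrm{gen}=\mathbb E[L(f,\mathcal D)-L(f,Z)],\qquad \varepsilon=\mathbb E\,\mathcal E(f),\qquad v=\mathbb E\,\sigma^2(f).$$

### 2.3. Mutual Information

**Definition 3** ([3,4])**.** *Let $X=(X_1,\dots,X_n)$ be i.i.d. and jointly distributed with $W$. Independently, draw a copy $X'$ of $X$ and a uniform $U\in\{0,1\}^n$. Form $\tilde X$ by $\tilde X_{i,U_i}=X_i$ and $\tilde X_{i,1-U_i}=X_i'$. With $D_\alpha$ the Rényi divergence of order $\alpha>1$, set*

$$\mathrm{CMI}(W;X)=I(W;U\mid\tilde X),\qquad \mathrm{CMI}_\alpha(W;X)=\inf_{Q_{W|\tilde X}}D_\alpha\big(P_{WU\tilde X}\,\|\,Q_{W|\tilde X}P_UP_{\tilde X}\big).$$

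Here $U$ is independent of $\tilde X$, and $\mathrm{CMI}(W;X)\le\min\{I(W;X),n\log2\}$. Put $W_B=(f_h,V_{h+1})_{h\in B}$ and

$$\mathcal I=\sum_B\mathrm{CMI}(W_B;Z_B),\qquad \mathcal J=\sum_B\mathrm{CMI}\big((V_{h+1})_{h\in B};Z_B\big).$$

For general $\mu_h$, the blocks are single steps. Data processing gives

$$\mathcal J\le\mathcal I\le\sum_BI(W_B;Z_B),$$

so our upper bounds also hold with ordinary mutual information. If the blocks are independent, the last sum is at most $I(f;Z)$.

## 3. Generalization Bounds via Conditional Mutual Information

We need two bounds that involve the second moment on a fresh sample. They are variants of known Bernstein-type bounds [9–11] and tail bounds [12,13], and we claim no novelty for their method. In this section, $|\phi(w,x)|\le b$ and

$$\mathrm{gap}=\mathbb E[\phi(W,X_1')\mid W]-\frac1n\sum_i\phi(W,X_i),\qquad m^2=\mathbb E[\phi(W,X_1')^2\mid W].$$

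**Theorem 1.** *With $I=\mathrm{CMI}(W;X)$,*

$$|\mathbb E\,\mathrm{gap}|\le6\sqrt{\frac{\mathbb E[m^2]\,I}{n}}+\frac{9bI}{n}.$$

**Proof.** For $|x|,|x'|\le1/9$, we have

$$\tfrac12e^{x-x'-9x'^2}+\tfrac12e^{x'-x-9x^2}\le1 .$$

Indeed, the exponents sum to $-9(x^2+x'^2)$. Their absolute values are at most $|x|+2|x'|$ and $2|x|+|x'|$, so their squares sum to at most $9(x^2+x'^2)$. The inequality follows from $e^u\le1+u+u^2$ for $|u|\le1$.

Write $\phi_i=\phi(W,X_i)$ and $\phi_i'=\phi(W,X_i')$. For $|\lambda|\le1/(9b)$, put $F=\sum_i[\lambda(\phi_i-\phi_i')-9\lambda^2\phi_i'^2]$. The inequality above gives $\mathbb Ee^F\le1$ under $P_{W\tilde X}\otimes P_U$. By the Donsker–Varadhan formula, $\mathbb EF\le I$ under the true law. Hence

$$|\mathbb E\,\mathrm{gap}|\le9\lambda\,\mathbb Em^2+\frac I{n\lambda}\qquad\text{for }0<\lambda\le\frac1{9b}.$$

Optimizing over $\lambda$ proves the claim. □

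**Theorem 2.** *Let $\delta\in(0,1)$, $\alpha'=\alpha/(\alpha-1)$, and $t=\mathrm{CMI}_\alpha(W;X)+\alpha'\log(6/\delta)$. With probability at least $1-\delta$,*

$$|\mathrm{gap}|\le8\big(m\sqrt{t/n}+bt/n\big).$$

**Proof.** Let $S=\sum_i(\phi_i^2+\phi_i'^2)$ and $S'=\sum_i\phi_i'^2$. Under any law $Q=Q_{W|\tilde X}P_UP_{\tilde X}$, condition on $(W,\tilde X)$, which fixes $S$. Hoeffding's inequality gives

$$\Big|\sum_i(\phi_i-\phi_i')\Big|\le2\sqrt{tS}$$

except with probability $2e^{-t}$.

A sum of independent nonnegative variables $Y_i$ falls more than $(2t\sum_i\mathbb EY_i^2)^{1/2}$ below its mean with probability at most $e^{-t}$ [14]. Thus, except with probability $e^{-t}$,

$$S'\ge S/2-b\sqrt{tS}\ge S/4-b^2t.$$

Let $E$ be the event that either display fails. By Hölder's inequality, $P(E)\le(Q(E)e^{D_\alpha(P\|Q)})^{1/\alpha'}$. Taking the infimum over $Q$ gives $P(E)\le\delta/2$.

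Under the true law, $X'$ is independent of $W$. Bernstein's inequality [15] shows that, except with probability $3e^{-t}\le\delta/2$,

$$\Big|\frac1n\sum_i\phi_i'-\mathbb E[\phi_1'\mid W]\Big|\le m\sqrt{\frac{2t}n}+\frac{2bt}{3n},\qquad S'\le2nm^2+b^2t .$$

Outside both exceptional events, $S\le8nm^2+8b^2t$. The triangle inequality completes the proof. □

## 4. Optimal Generalization Bounds for Batch RL

We first determine which information a valid bound must contain. The following device will be used twice.

Suppose that a dataset contains independent uniform contexts $x_1,\dots,x_n\in[2n]$, and let $\theta\in(0,\frac12]$. Given the data, draw independent bits $g(x)$, with mean $\frac12-\theta$ at observed contexts and mean $\frac12$ elsewhere. We call $g$ *$\theta$-tilted*. Its conditional law has KL divergence at most $4n\theta^2$ from the uniform law. A fresh context $x'$ has been observed with probability at most $\frac12$. Therefore

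$$I(g;\text{data})\le4n\theta^2,\qquad \mathbb Eg(x')-\mathbb Eg(x_i)\ge\theta/2 . \tag{4}$$

**Proposition 1.** *Let $H\ge2$, $n\ge1$, and $\theta\in(0,\frac12]$. There are an MDP, independent samples $Z_1,\dots,Z_H$, and an algorithm such that each $f_h$ is independent of $Z$, while*

$$I(f;Z)\le4\theta^2nH,\qquad \mathrm{gen}\ge\theta H^2 .$$

**Proof.** The construction is a one-time pad. Take one action, zero rewards, and a state that is uniform on $[2n]$ and never changes. Let $f_H$ be uniform on $\{\pm H\}^{2n}$, independently of everything else. For $h<H$, let $g_h$ be $\theta$-tilted on $Z_h$, using fresh randomness, and set

$$f_h(x)=(-1)^{g_h(x)}f_{h+1}(x).$$

Given $Z$ and all the $g_j$, each $f_h$ is uniform. The information bound follows as in (4). The loss is $4H^2g_h(x)$ at steps $h<H$ and is constant at step $H$. Thus $\mathrm{gen}\ge\frac{H-1}H\cdot2\theta H^2\ge\theta H^2$. □

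With $\theta=\frac12$, all information terms in [4, Theorems 5, 6, and 8] vanish, yet $\mathrm{gen}\ge H^2/2$ for every $n$. Those statements are therefore false as written. Their proofs treat the loss at step $h$ as a function of $f_h$ alone. The next theorem is a valid replacement in the same generality.

**Theorem 3.** *For arbitrary distributions $\mu_h$ and any algorithm,*

$$|\mathrm{gen}|\le12\sqrt{\frac{Hv\mathcal J}n}+30\sqrt{\frac{H\varepsilon\mathcal I}n}+\frac{117H\mathcal I}n .$$

**Proof.** At each step, apply Theorem 1 to the two terms in (3). The term $\xi_h^2$ depends on the output only through $V_{h+1}$. It is at most $4H^2$, and its second moment is at most $4H^2\mathbb E\xi_h^2$. The term $\rho_h$ depends on $(f_h,V_{h+1})$. It is bounded by $9H^2$, and its second moment is at most $25H^2\mathbb Ee_h^2$. Average over $h$, and use Cauchy–Schwarz and $\mathcal J\le\mathcal I$. □

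In particular, $|\mathrm{gen}|\lesssim\sqrt{H^3\mathcal I/n}$, and Proposition 1 attains this order. For fitted Q-iteration on independent samples, $V_{h+1}$ is independent of $Z_h$, so the first term disappears.

We now turn to behavior data. The aim is to compare the noise of $f$ with the noise of $Q^*$, which no algorithm can overfit. The result is expressed through the concave, nondecreasing function

$$\psi(x)=\min\{kCx,\ \sqrt{Cx},\ 1+\sqrt x\},$$

with $\psi(x)=1+\sqrt x$ when $C=\infty$.

In Lemmas 1–4, $f$ is fixed and expectations refer to one trajectory of $\pi^b$. Let $\mathbb E_j$ denote conditioning on $\mathcal G_j=\sigma(s_1,a_1,\dots,s_j)$. Define $R_{H+1}=0$ and

$$R_h(s)=\max_a\big[|e_h|+P_hR_{h+1}\big](s,a),\qquad M=\max_hR_h(s_h).$$

Backward induction gives

$$|V_h-V_h^*|\le R_h,\qquad \mathbb E_j\sum_{h\ge j}|e_h|\le R_j(s_j)\le\mathbb E_jM . \tag{5}$$

The first lemma shows that concentrability controls the value error along the entire trajectory at once. It uses the truncation argument from Marcinkiewicz interpolation.

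**Lemma 1** (Maximal value error)**.** *If $C<\infty$, then $\mathbb EM^2\le8CH^2\mathcal E(f)$.*

**Proof.** For $t>0$, define $R^t$ like $R$, with $|e_h|\mathbf 1\{|e_h|>t/(2H)\}$ in place of $|e_h|$. Then $R_h\le t/2+R_h^t$, and $R^t_h(s_h)$ is a nonnegative supermartingale. Its initial mean is the expected sum of truncated residuals under the maximizing policy. The maximal inequality for nonnegative supermartingales and concentrability give

$$\mathbb P(M>t)\le\frac{2C}t\sum_h\mathbb E_{\mu_h}\big[|e_h|\mathbf 1\{t<2H|e_h|\}\big].$$

Multiplying by $2t$ and integrating yields $\mathbb EM^2\le8CH\sum_h\|e_h\|_{\mu_h}^2$. □

The next lemma is the classical energy inequality [16].

**Lemma 2.** *Let $(\mathcal H_h)_{h\le l}$ be a filtration, and let $x_h,Y\ge0$ be bounded. Suppose that $\mathbb E[\sum_{h\ge j}x_h\mid\mathcal H_j]\le\mathbb E[Y\mid\mathcal H_j]$ for every $j$.*

*(i) If $(K_h)$ is bounded, nonnegative, nondecreasing, and adapted, then $\mathbb E\sum_hK_hx_h\le\mathbb E[K_lY]$.*

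*(ii) If $(x_h)$ is adapted and $S=\sum_hx_h$, then $\mathbb ES^2\le2\mathbb E[SY]$. Hence $\|S\|_2\le2\|Y\|_2$.*

**Proof.** For (i), write $\sum_hK_hx_h=\sum_j(K_j-K_{j-1})\sum_{h\ge j}x_h$ with $K_0=0$, and condition the $j$th term on $\mathcal H_j$. For (ii), take $K_h=\sum_{j\le h}x_j$ and use $S^2\le2\sum_hK_hx_h$. □

Let $\xi_h^*$ be the transition noise of $Q^*$, and put

$$\zeta_h=\xi_h-\xi_h^*,\qquad y_h=\xi_h^2+\xi_h^{*2},\qquad \bar y_h=\mathbb E[y_h\mid s_h,a_h],\qquad \Delta_h=\xi_h^2-\xi_h^{*2}.$$

Set $N_h=\min\{2H,\max_{j\le h}R_j(s_j)\}$ and $N=\min\{2H,M\}$. Then

$$|\Delta_h|\le y_h\le5H^2,\qquad \Delta_h^2\le2\zeta_h^2y_h,\qquad |\zeta_h|\le2N_{h+1}. \tag{6}$$

The last inequality uses (5) and $P_hR_{h+1}(s_h,a_h)\le R_h(s_h)$.

Part (a) of the next lemma is a conditional form of the total variance inequality [6,7]. Part (b) is modeled on stability estimates for reflected backward stochastic differential equations [17,18].

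**Lemma 3.** *For $1\le j\le l\le H$,*

$$\text{(a)}\quad\mathbb E_j\sum_{h=j}^ly_h\le8H^2+4H\,\mathbb E_j\sum_{h=j}^l|e_h|,\qquad\qquad\text{(b)}\quad\mathbb E_j\sum_{h=j}^H\zeta_h^2\le14H\,\mathbb E_jM .$$

**Proof.** For a sequence $u=(u_h)$ of state functions, let $d_h(u)=u_h(s_h)-P_hu_{h+1}(s_h,a_h)$. Since $(P_hu_{h+1})^2\ge u_h(s_h)^2-2u_h(s_h)d_h(u)$, telescoping gives

$$\mathbb E_j\sum_{h=j}^l\big(u_{h+1}(s_{h+1})-P_hu_{h+1}\big)^2\le\mathbb E_ju_{l+1}(s_{l+1})^2+2\,\mathbb E_j\sum_{h=j}^l|u_h(s_h)|\,|d_h(u)| . \tag{7}$$

Because $V_h(s_h)\ge f_h(s_h,a_h)$ and $r_h\ge0$, we have $d_h(V)\ge e_h$. Thus $|d_h(V)|\le d_h(V)+2|e_h|$, and likewise $d_h(V^*)\ge0$. The conditional means of $\sum_{h=j}^ld_h(V)$ and $\sum_{h=j}^ld_h(V^*)$ telescope to at most $2H$ and $H$. For $x_h=|d_h(V)|+|d_h(V^*)|$, it follows that

$$\mathbb E_j\sum_{h=j}^lx_h\le3H+2\,\mathbb E_j\sum_{h=j}^l|e_h| . \tag{8}$$

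Adding (7) for $u=V$ and $u=V^*$, and using (8), proves (a).

For (b), take $u=V-V^*$ and $l=H$. The right side of (7) is then at most $2\mathbb E_j\sum_{h\ge j}N_hx_h$. By (5) and (8), Lemma 2(i) applies conditionally on $\mathcal G_j$, with $\mathcal H_h=\mathcal G_h$ and $Y=3H+2M$. It gives the bound $2\mathbb E_j[N(3H+2M)]\le14H\,\mathbb E_jM$. □

The following estimate is the core of the paper.

**Lemma 4** (Second moment of the excess noise)**.** *Writing $\mathcal E=\mathcal E(f)$,*

$$\Gamma(f):=\sum_B\mathbb E\Big(\sum_{h\in B}\Delta_h\Big)^2\lesssim H^4\psi(\mathcal E)+H^3k\,\mathcal E .$$

**Proof.** We prove one bound for each branch of $\psi$. Throughout, Lemma 2 is used with $\mathcal H_h=\mathcal G_{h+1}$.

*The branch $1+\sqrt{\mathcal E}$.* Let $Y_B=\sum_{h\in B}y_h$ and $A_B=\sum_{h\in B}|e_h|$. For $j\in B$, Lemma 3(a) and $y_j\le5H^2$ give

$$\mathbb E_{j+1}\sum_{h\in B,\,h\ge j}y_h\le\mathbb E_{j+1}[13H^2+4HA_B].$$

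By Lemma 2(ii),

$$\mathbb EY_B^2\le26H^2\mathbb EY_B+8H\,\mathbb E[Y_BA_B]\le26H^2\mathbb EY_B+\tfrac12\mathbb EY_B^2+32H^2\mathbb EA_B^2 .$$

Lemma 3(a), applied to the whole trajectory, gives $\sum_B\mathbb EY_B\le8H^2+4H^2\sqrt{\mathcal E}$. Also $\sum_B\mathbb EA_B^2\le kH\mathcal E$. Hence

$$\Gamma(f)\le\sum_B\mathbb EY_B^2\lesssim H^4(1+\sqrt{\mathcal E})+H^3k\,\mathcal E . \tag{9}$$

*The branch $kC\mathcal E$.* By Lemma 3(a) and (5), both $(y_h)_{h\le H}$ and $(\bar y_h)_{h\le H}$ satisfy the hypothesis of Lemma 2 with $Y=13H^2+4HM$. Apply (6), then Lemma 2(i) with $K_h=N_{h+1}^2$, and then Lemma 1:

$$\sum_h\mathbb E\big[\zeta_h^2(y_h+\bar y_h)\big]\le8\,\mathbb E\big[N^2(13H^2+4HM)\big]\le168H^2\,\mathbb EM^2\lesssim CH^4\mathcal E . \tag{10}$$

Therefore $\Gamma(f)\le k\sum_h\mathbb E\Delta_h^2\lesssim kCH^4\mathcal E$.

*The branch $\sqrt{C\mathcal E}$.* If $C\mathcal E>1$, then $1+\sqrt{\mathcal E}\le2\sqrt{C\mathcal E}$, and (9) suffices. Otherwise, Lemma 1 gives $\|M\|_2\le3H\sqrt{C\mathcal E}\le3H$. By Lemma 2(ii),

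$$\Big\|\sum_hy_h\Big\|_2\le26H^2+8H\|M\|_2\le50H^2 .$$

Moreover, $\zeta_j^2\le8HN_{j+1}\le8H\,\mathbb E_{j+1}M$. Together with Lemma 3(b), this shows that $(\zeta_h^2)$ satisfies the hypothesis of Lemma 2 with $Y=22HM$. Hence $\|\sum_h\zeta_h^2\|_2\le44H\|M\|_2$. Using (6) and Cauchy–Schwarz twice,

$$\Gamma(f)\le\mathbb E\Big(\sum_h|\Delta_h|\Big)^2\le2\Big\|\sum_h\zeta_h^2\Big\|_2\Big\|\sum_hy_h\Big\|_2\lesssim H^4\sqrt{C\mathcal E}. \qquad\square$$

**Theorem 4** (Main theorem)**.** *For $k$-step behavior data with concentrability $C\in[1,\infty]$, every algorithm satisfies*

$$|\mathrm{gen}|\lesssim H\sqrt{\frac{\psi(\varepsilon)\,\mathcal J}n}+\sqrt{\frac{Hk\,\varepsilon\,\mathcal I}n}+\frac{Hk\,\mathcal I}n .$$

*In particular, if $\varepsilon\le1$, then*

$$|\mathrm{gen}|\lesssim\min\Big\{H^2,\ H\sqrt{\frac{\psi(\varepsilon)\,\mathcal I}n}+\frac{Hk\,\mathcal I}n\Big\}. \tag{11}$$

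**Proof.** By (3), the loss at step $h$ is $\xi_h^{*2}+\Delta_h+\rho_h$. The first term does not depend on the output, so it contributes nothing to $\mathrm{gen}$.

The sum $\sum_{h\in B}\Delta_h$ depends on the output only through $(V_{h+1})_{h\in B}$, and $\sum_{h\in B}\rho_h$ only through $W_B$. Both are bounded by $9H^2k$ in absolute value. For fixed $f$, (3) gives

$$\sum_B\mathbb E\Big(\sum_{h\in B}\rho_h\Big)^2\le25H^3k\,\mathcal E(f). \tag{12}$$

Apply Theorem 1 to both sums in every block, and use Cauchy–Schwarz over the blocks:

$$|\mathrm{gen}|\lesssim\frac1H\sqrt{\frac{\mathbb E[\Gamma(f)]\,\mathcal J}n}+\frac1H\sqrt{\frac{H^3k\,\varepsilon\,\mathcal I}n}+\frac{Hk\,\mathcal I}n .$$

Lemma 4 and Jensen's inequality give $\mathbb E\Gamma(f)\lesssim H^4\psi(\varepsilon)+H^3k\varepsilon$. Since $\mathcal J\le\mathcal I$, the first claim follows. For (11), use $k\le H$, the inequality $\varepsilon\le\psi(\varepsilon)$ for $\varepsilon\le1$, and $|\mathrm{gen}|\le9H^2$. □

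For $\varepsilon\le1$, the quantity $\psi(\varepsilon)$ is within a factor of two of the minimum in (2). Thus (2) follows from (11). We next show that (11) cannot be improved.

**Theorem 5** (Matching lower bound)**.** *Let $H\ge2$, $k\mid H$, $n\ge1$, $24\le C<\infty$, $\varepsilon_0\in(0,1]$, and $I>0$. There are an MDP with two actions, $k$-step behavior data with concentrability $C$, and an algorithm with $\varepsilon\le\varepsilon_0$ and $\mathcal I\le I$, such that*

$$|\mathrm{gen}|\gtrsim\min\Big\{H^2,\ H\sqrt{\frac{\psi(\varepsilon_0)\,I}n}+\frac{HkI}n\Big\}.$$

**Proof.** We give one construction for each term. Both use independent blocks.

*The square-root term.* Put

$$p=\tfrac14\min\{1,\sqrt{C\varepsilon_0}\},\qquad m=\min\{k,\lfloor H/2\rfloor,\lfloor1/(4p)\rfloor\}\ge1,\qquad T=H-m\ge H/2 .$$

Then $p^2m\gtrsim\min\{kp^2,p\}\gtrsim\psi(\varepsilon_0)$.

A state is a triple $(x,w,z)$, consisting of a fixed context $x\in[2n]$, a position $w\in\{-m,\dots,m\}$, and a label $z\in\{0,1,\dagger\}$. Initially $w=0$, while $x$ and $z$ are independent and uniform.

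At each step $h\le m$, the reward is zero and a fresh uniform sign $\beta_h$ is added to $w$. (Clip at $\pm m$; this never affects a reachable transition.) The label changes only if $a_h=1$ and $z\ne\dagger$. In that case it becomes $\dagger$ with probability $2p$, independently of $\beta_h$. Otherwise it is redrawn from $\{0,1\}$, taking the value $1$ with probability $(2+\beta_h)/4$.

At each step $h>m$, the state is frozen and both actions earn $\frac13(\mathbf 1\{w>0\}+\mathbf 1\{z\ne\dagger\})$. The behavior policy plays action $1$ with probability $\frac12$ for $h\le m$ and with probability $12/C$ afterwards.

We check concentrability. The law of $(x,w_h)$ is the same under all policies. Under $\pi^b$, condition on $x$ and all the signs. The label $\dagger$ has probability at least $\frac13$, and each other label has probability at least $\frac23(1-2pm)\frac14\ge\frac1{12}$. Each action has probability at least $12/C$. The concentrability is therefore at most $C$.

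For $g\in\{0,1\}^{2n}$, let $f^g$ be the optimal action-value function after the bonus $p\,g(x)\mathbf 1\{z=1,a=1\}$ is added to the reward at steps $h>m$. Then $0\le f^g\le H$. Its residual in the original MDP equals the bonus, so $\mathcal E(f^g)\le12p^2/C\le\varepsilon_0$.

Let $q_h(w)=\mathbb P(w_{m+1}>0\mid w_h=w)$. For $h\le m+1$, backward induction gives

$$V_h^*=\tfrac T3\big(q_h(w)+\mathbf 1\{z\ne\dagger\}\big),\qquad V_h^g=V_h^*+Tp\,g(x)\mathbf 1\{z=1\}.$$

The induction uses that action $0$ is optimal for $h\le m$ in both problems, which holds because $(1-2p)(\frac13+\frac p2)\le\frac13$.

Let $K$ be the increase in the expected total loss of the first block, given $x$, when $g(x)$ changes from $0$ to $1$. It does not depend on $x$. There is no transition noise after step $m$. Hence, with $g(x)=1$,

$$K=\sum_{h\le k}\mathbb E\big[e_h^2+\zeta_h^2+2\zeta_h\xi_h^*\big]\ge2\sum_{h\le m}\mathbb E[\zeta_h\xi_h^*].$$

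We have $\zeta_h=0$ outside the event $\{a_h=1,z_h\ne\dagger\}$. This event is independent of the signs and has probability at least $\frac16$. On it, conditionally on $(s_h,a_h)$, the indicator $\mathbf 1\{z_{h+1}=1\}$ has nonnegative covariance with $\mathbf 1\{z_{h+1}\ne\dagger\}$. Its covariance with $\beta_h$ is $(1-2p)/4\ge\frac18$.

Write $q_{h+1}(w_h+\beta_h)=q_h(w_h)+\beta_h\kappa_h(w_h)$, where $\kappa_h\ge0$ by monotonicity. Then

$$\mathbb E[\zeta_h\xi_h^*]\ge\frac{T^2p}{144}\,\mathbb E\kappa_h(w_h).$$

Furthermore,

$$\sum_{h\le m}\mathbb E\kappa_h(w_h)=\sum_{h\le m}\mathbb E\big[\beta_h\mathbf 1\{w_{m+1}>0\}\big]=\tfrac12\mathbb E|w_{m+1}|\ge\tfrac12\sqrt{m/3}.$$

The last step is Hölder's inequality with $\mathbb Ew_{m+1}^2=m$ and $\mathbb Ew_{m+1}^4\le3m^2$. Thus $K\gtrsim H^2p\sqrt m\gtrsim H^2\sqrt{\psi(\varepsilon_0)}$.

The algorithm outputs $f^g$, where $g$ is $\theta$-tilted on the contexts of the first block and $\theta=\frac12\min\{1,\sqrt{I/n}\}$. By (4), $\mathcal I\le I(f;Z)\le I$. Each bit $g(x_i)$ is independent of the data, and the other blocks are independent of the output. Therefore

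$$\mathrm{gen}\ge\frac{\theta K}{2H}\gtrsim H\sqrt{\psi(\varepsilon_0)\min\{1,I/n\}}. \tag{13}$$

*The linear term.* Take zero rewards, uniformly chosen actions, and a frozen state that is uniform on $[n_0]$. The concentrability is $2$. In each block $B$, select each segment independently with probability $\theta=\min\{1,kI/(nH)\}$. For $h\in B$, set $f_h(x,1)=-H$ if $x$ is the state of a selected segment. Set all other values to zero, so that $V\equiv0$.

Given the supersample, $W_B$ is determined by the selected indices and the corresponding bits of $U$. Hence $\mathcal I\le(H/k)\,n\theta\log2\le I$. Also,

$$\mathbb EL(f,Z)\ge\theta H^2/2,\qquad L(f,\mathcal D)=\mathcal E(f)\le H^2n/n_0 .$$

For large $n_0$, we obtain $\varepsilon\le\varepsilon_0$ and $|\mathrm{gen}|\ge\frac14\min\{H^2,HkI/n\}$.

If $I\le n$, use whichever construction gives the larger error. If $I>n$, the second suffices, because $\psi(\varepsilon_0)\le2$. □

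The construction behind (13) bounds $I(f;Z)$ itself. For $I\le n$, the square-root term is therefore optimal for ordinary mutual information as well.

Lemma 4 also gives a high-probability bound, in terms of the Bellman error of the realized output.

**Theorem 6.** *In the setting of Theorem 4, let $\alpha>1$, $\delta\in(0,1)$, and*

$$\Lambda_0=\alpha'\frac Hk\log\frac{12H}{k\delta},\qquad \Lambda=\Lambda_0+\sum_B\mathrm{CMI}_\alpha(W_B;Z_B).$$

*With probability at least $1-\delta$,*

$$|L(f,\mathcal D)-L(f,Z)|\lesssim\sqrt{\frac{\big(H^2\psi(\mathcal E(f))+Hk\,\mathcal E(f)\big)\Lambda}n}+H\sqrt{\frac{\Lambda_0}n}+\frac{Hk\Lambda}n .$$

**Proof.** In each block, apply Theorem 2 twice, with failure probability $k\delta/(2H)$ each time.

The first application is to $\sum_{h\in B}(\Delta_h+\rho_h)$. By Lemma 4 and (12), these second moments sum to at most $c\big(H^4\psi(\mathcal E(f))+H^3k\mathcal E(f)\big)$.

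The second is to the fixed function $\sum_{h\in B}\xi_h^{*2}$, whose information term is zero. By (9) with $f=Q^*$, these second moments sum to at most $cH^4$.

A union bound and Cauchy–Schwarz over the blocks finish the proof. □

## 5. Value Functions Under Structural Assumptions

We now bound the information by the size of the function class.

**Corollary 1** (Covering numbers)**.** *Consider one-step behavior data. Suppose that each $f_h$ lies in a class $\mathcal F_h$ that has an internal $\eta$-cover of size at most $e^d$ in the supremum norm. If $\varepsilon,\eta\le1$, then*

$$|\mathrm{gen}|\lesssim H^{3/2}\sqrt{\frac{\min\{1,C(\varepsilon+\eta^2)\}\,d}n}+\frac{H^2d}n+H\eta .$$

**Proof.** Following [4], round each $f_h$ to its cover. Residuals and temporal-difference errors change by at most $2\eta$, so each loss changes by at most $12H\eta$. The rounded output has $\mathcal I\le2Hd$ and expected Bellman error at most $2\varepsilon+8\eta^2$. Apply the first bound of Theorem 4 to it. □

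For such classes, the leading term in [4, Theorem 9] has order $H^2\sqrt{d/n}$. Under the hypotheses of Corollary 1, the leading term improves by a factor of at least order $\sqrt H$.

Next, suppose that each transition comes with a second next state $\tilde s'\sim P_h(\cdot\mid s,a)$, drawn conditionally independently. The double-sampling loss [4,8]

$$L_{\rm DS}(f,Z)=L(f,Z)-\frac1{2nH}\sum_h\sum_{Z_h}\big(V_{h+1}(s')-V_{h+1}(\tilde s')\big)^2$$

has mean $\mathcal E(f)$ for fixed $f$. We compute $\mathcal I$ for the augmented segments.

**Theorem 7.** *For double-sampled $k$-step behavior data with concentrability $C<\infty$, every algorithm satisfies*

$$\mathbb E\,\mathcal E(f)\le2\,\mathbb EL_{\rm DS}(f,Z)+\frac{c\,CH^2\mathcal I}n .$$

*If the blocks are independent and $f$ minimizes $L_{\rm DS}$ over a finite class $\mathcal F$, then*

$$\mathbb E\,\mathcal E(f)\le2\min_{f'\in\mathcal F}\mathcal E(f')+\frac{c\,CH^2\log|\mathcal F|}n .$$

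**Proof.** Let a tilde denote evaluation at $\tilde s'$. The summand of $L_{\rm DS}$ for $f$, minus the summand for $Q^*$, equals $\rho_h+G_h$, where

$$G_h=\tfrac12(\Delta_h-\tilde\Delta_h)+\zeta_h\tilde\xi_h+\xi_h^*\tilde\zeta_h,\qquad |G_h|\lesssim H^2 .$$

For fixed $f$, the $G_h$ are martingale differences along the augmented trajectory. By (6) and the symmetry of the two next states, $\mathbb EG_h^2\le3\mathbb E[\zeta_h^2(y_h+\bar y_h)]$. Orthogonality and (10) give

$$\sum_B\mathbb E\Big(\sum_{h\in B}G_h\Big)^2\lesssim CH^4\mathcal E(f).$$

Apply Theorem 1 in each block, using (12) and $k\le H$:

$$\varepsilon-\mathbb EL_{\rm DS}(f,Z)\lesssim H\sqrt{C\varepsilon\,\mathcal I/n}+H^2\mathcal I/n .$$

By the arithmetic–geometric mean inequality, the left side is at most $\varepsilon/2+cCH^2\mathcal I/n$. This proves the first claim. For the minimizer, use $\mathbb EL_{\rm DS}(f,Z)\le\min_{\mathcal F}\mathcal E$ and $\mathcal I\le I(f;Z)\le\log|\mathcal F|$. □

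The double-sampling bound in [8, Theorem 4.1] holds for arbitrary $\mu_h$ and has leading constant one, but its rate is $n^{-1/2}$. For behavior data with $Q^*\in\mathcal F$, Theorem 7 improves the resulting expected policy suboptimality from order $n^{-1/4}$ to order $n^{-1/2}$, without Bellman completeness.

## 6. Discussion

For behavior data and Bellman error at most one, Theorems 4 and 5 determine the worst-case generalization error up to a constant. The improvement has a simple source. An output with small Bellman error has nearly the same transition noise as $Q^*$, and only the difference between the two can be overfitted.

Three limitations remain. Theorem 4 requires a behavior policy, so for arbitrary $\mu_h$ we have only Theorem 3. The bounds involve the true Bellman error, which Theorem 7 controls through an observable loss only under double sampling. Finally, we do not claim that the confidence terms in Theorem 6 or the factor $CH^2$ in Theorem 7 are optimal.

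## Appendix A. Related Work

### Appendix A.1. Batch Reinforcement Learning

The closest work is [4], which adopts the setting of [8]. Total variance arguments are standard in tabular RL [6]. Xi and Xie [7] use a version with Bellman residuals to obtain optimal horizon dependence when many next states can be drawn at each state–action pair. That inequality bounds the mean of the total noise of one value function. Lemma 4 instead bounds the second moment of the difference between two such totals. Dependent data have also been handled through mixing assumptions [19].

### Appendix A.2. Structural Conditions for Fast Rates

Rates of order $1/n$ for the Bellman error are known under completeness [8,20], and for soft Bellman residuals under Polyak–Łojasiewicz conditions [21]. Without such conditions, the double-sampling analyses in [8,22] give order $n^{-1/2}$. Theorem 7 places its assumptions on the data distribution instead.

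### Appendix A.3. Information-Theoretic Study of Generalization

Mutual information bounds originate in [1,2], and conditional mutual information bounds in [3]. Fast-rate and variance-dependent refinements appear in [5,9,10], a sequential version in [11], and tail bounds in [12,13]. The Bernstein conditions in [9,11] compare a second moment with the excess of the same loss. The MSBE need not satisfy such a condition at $Q^*$, because $Q^*$ need not minimize it. Lemma 4 provides a substitute in terms of the true Bellman error.
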